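# Faster exact and near-linear-time approximate planning with risk zones

Claude

*Autonomous unpublished manuscript*

## Abstract

We study path planning on a roadmap when uninterrupted time in a risk zone is penalized super-linearly. For the exponential penalty, Salzman, Hou and Srinivasa find a minimal-cost path in $O(n_Bm+n_Bn\log n)$ time. Here $n$, $m$ and $n_B$ count the vertices, the edges and the crossings of the zone's boundary. We give an exact algorithm whose bound is never larger and is always $O(nm\log n)$.

For undirected roadmaps we then remove the dependence on $n_B$. A $(1+\varepsilon)$-approximate path can be found in $\tilde O(m/\sqrt\varepsilon)$ time for the exponential penalty, and in $\tilde O(m/\varepsilon)$ time for any nondecreasing penalty. For the exponential penalty, an optimal path can be found in $\tilde O(m/\delta)$ time when edge lengths inside the zone are multiples of $\delta\le1$. The bounds count real operations, and $\tilde O$ hides logarithms of $n$ and of the largest edge length. Under the directed $k$-Cycle hypothesis, these powers of $\varepsilon$ and $\delta$ are optimal for algorithms almost linear in $m$.

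## 1 Introduction

A robot may tolerate many brief exposures to risk better than one long exposure. Salzman, Hou and Srinivasa [SHS17] model this by charging the robot at rate $f(\lambda)$, where $\lambda$ is the time since it was last safe. Their algorithms use $f(\lambda)=e^\lambda$.

Under this cost, the cheapest way to reach a vertex need not be the best one to continue. A path that arrives with exposure $2$ and no safe travel has paid $e^2-1\approx6.4$. A path that arrives with exposure $1$ after $5$ units of safe travel has paid about $6.7$. One more unit of exposure raises these costs to about $19.1$ and $11.4$.

The algorithm of [SHS17] therefore keeps, at each vertex, one path for each of the $n_B$ *border points* at which an edge enters the zone. It takes $O(n_Bm+n_Bn\log n)$ time. Since $n_B$ can be $\Theta(m)$, this bound is quadratic in the size of the roadmap. We improve it using three observations.

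1. When $f$ is nondecreasing, two paths at the same vertex change order at most once as the exposure continues. Border edges with a common risky endpoint can thus share one search.
2. On an undirected roadmap, the robot can detour to the nearest border point and return. This limits both the exposures and the accumulated costs that matter at a vertex.
3. For the exponential penalty, one Dijkstra search finds the best entry point for a prescribed total cost. If the total cost and the entry cost are both known to accuracy $\sqrt\varepsilon$, the resulting error is of order $\varepsilon$.

Let $b\le\min(n,n_B)$ be the number of risky vertices incident to border edges. Let $W$ be the largest length of the safe part of a border edge.

**Theorem 1.** *For an undirected roadmap in the model of Sec. 3, and $0<\varepsilon\le1$, deterministic algorithms achieve the following bounds.*

| | Assumptions | Path returned | Time |
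|---|---|---|---|
| (a) | $f$ nondecreasing | optimal | $O(bm+b(n+n_B)\log n)$ |
| (b) | $f=e^\lambda$; the risky length of each edge is a multiple of a given $\delta$ | optimal | $O\big((1+\delta^{-1}\log(2+W))\,m\log n\big)$ |
| (c) | $f$ nondecreasing | within $1+\varepsilon$ | $O(\varepsilon^{-1}m\log^2n)$ |
| (d) | $f=e^\lambda$ | within $1+\varepsilon$ | $O\big(\varepsilon^{-1/2}m\log^2n\log(2+W)\big)$ |

*Part (a) also holds for directed roadmaps.*

The bound in (a) never exceeds that of [SHS17]. When $n_B=\Theta(n^2)$, it lowers $O(n^4)$ to $O(n^3\log n)$. For integer lengths and bounded $W$, part (b) is an exact $O(m\log n)$ algorithm. Parts (c) and (d) allow arbitrary real lengths and approximate the true cost of the path.

We review related work in Sec. 2 and fix the model in Sec. 3. Sec. 4 develops the tools, Sec. 5 proves Theorem 1, and Sec. 6 gives the conditional lower bounds.

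## 2 Related work

### 2.1 Planning with risk zones

The closest work is [SHS17], and we know of no later improvement for its problem. Besides the search described above, it gives an algorithm that first computes the distances between all pairs of border points.

General shortest-path results can accelerate that computation. Faster single-source algorithms [DMSY26] save at most a logarithmic factor. Truly subcubic all-pairs algorithms [AV26] help on dense roadmaps. In either case, a table of $n_B^2$ distances remains. Our algorithms avoid this table, and the distance computations in part (a) can use the same accelerations.

### 2.2 Resource constraints and resets

Takei et al. [TCCKV11] study a resource that is reset in a safe set, and add its quantized level to the state. Doing so here requires a copy of each vertex for every possible exposure. Part (b) needs only two short intervals of values per vertex.

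Approximation schemes for one additive resource are classical [H92, LR01], and we borrow their use of a bottleneck value to choose a scale. Rounding lengths does not suffice for our problem, since a relative error $\varepsilon$ in $\lambda$ multiplies $e^\lambda$ by $e^{\varepsilon\lambda}$.

### 2.3 Convex costs and proximity

Paths with nonlinear hop costs between points in the plane are studied in [CE01, BSS02]. Our detour argument is a graph analogue of pruning by the Gabriel condition [GS69].

Several other tools have precedents. Running Dijkstra's algorithm over implicit Monge blocks is due to Fakcharoenphol and Rao [FR06], and we use Mehlhorn's Voronoi construction [M88]. Bernstein and Chechik [BC16] exploit the fact that vertices with overlapping neighborhoods have similar distance labels. The rate $\varepsilon^{-1/2}$ is familiar from the approximation of convex curves [D74]. Our task is to attain it at all vertices at once, without accumulating error along edges.

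## 3 Problem formulation

The roadmap $G$ is a connected simple undirected graph whose edges are collision-free and have positive lengths. Each vertex is *safe* or *risky*. As in [SHS17], each edge is entirely safe, entirely risky, or a *border edge* that crosses the boundary once.

For a border point $s$, let $u_s$ and $v_s$ be the safe and risky endpoints of its edge. The safe part of the edge has length $a_s\ge0$, called the *toll*. The risky part has length $\ell_s>0$. Thus $W=\max_sa_s$, and $b$ is the number of distinct vertices $v_s$. We assume $n_B\ge1$.

Paths may repeat vertices. An *excursion* is a maximal part of a path inside the risk zone. Let $f$ be nondecreasing with $f(0)=1$, and put
$$F(\lambda)=\int_0^\lambda f(z)\,dz .$$
The function $F$ is convex and increasing. For the exponential penalty it is $e^\lambda-1$. The robot moves at unit speed, so the cost of a path is its safe length plus the sum of $F(\lambda)$ over the lengths $\lambda$ of its excursions.

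**Problem (dRAMP [SHS17]).** Given distinct safe vertices $x_{\rm s}$ and $x_{\rm g}$, find a path between them of minimal cost. We denote this cost by $\mathrm{OPT}$.

To let the robot turn around at border points, make them safe vertices. This is the special case $W=0$.

Real arithmetic, logarithms and evaluations of $F$ take unit time. Paths are returned through parent pointers.

## 4 Preliminaries

We first express dRAMP as a shortest-path problem in an implicit graph. We then describe a way to search such graphs and prove two properties of the cost.

### 4.1 The transfer graph

The *risk graph* $R$ consists of the risky vertices and edges, with each border point $s$ attached to $v_s$ as a leaf by an edge of length $\ell_s$. Write $d$ for distance in $R$, and $\rho(v)$ for the distance from $v$ to the nearest border point. Let $B_\theta$ be the set of border points with toll at most $\theta$, and let $\rho_\theta(v)=d(v,B_\theta)$.

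The directed *transfer graph* $H$ is a variant of the augmented graph of [SHS17]. Its $\nu\le n+2n_B$ nodes are the safe vertices, together with an entry node $s^+$ and an exit node $s^-$ for each border point. It has two kinds of arcs.

- The *ordinary arcs* are the safe edges in both directions, and the arcs $u_s\to s^+$ and $s^-\to u_s$ of cost $a_s$.
- The *excursion arcs* are $s^+\to t^-$, of cost $c(s,t)=F(d(s,t))$, whenever $d(s,t)<\infty$.

**Observation 1.** *The distance from $x_{\rm s}$ to $x_{\rm g}$ in $H$ is $\mathrm{OPT}$.*

Indeed, an excursion from $s$ to $t$ costs at least $c(s,t)$. Conversely, a simple $x_{\rm s}$–$x_{\rm g}$ path in $H$ never uses an arc $s^+\to s^-$, as it would visit $u_s$ twice. Its excursion arcs expand into shortest paths of $R$, giving a path of $G$ with the same cost.

### 4.2 Dijkstra's algorithm with implicit arcs

A *fan* has a list of inputs $(u,p)$ and a list of outputs $(w,q)$, where $u,w$ are nodes and $p,q\ge0$ are offsets. It represents an arc $u\to w$ of cost $F(p+q)$ for every input and every output. Its size is the total length of the two lists. The next lemma is a simple case of the technique of [FR06].

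**Lemma 1.** *In a digraph with $N$ nodes, $M$ explicit arcs of nonnegative cost, and fans of total size $S$, a shortest-path tree can be computed in $O(M+(N+S)\log(N+S))$ time.*

**Proof.** Run Dijkstra's algorithm with a Fibonacci heap, and let $D(u)$ be the distance of a settled node. Sort the outputs of each fan by offset. Each settled input defines a nondecreasing function $q\mapsto D(u)+F(p+q)$. Let $g$ be the minimum of these functions.

Since $g$ is nondecreasing, the cheapest way to reach an unsettled node through the fan leads to its first unsettled output. It suffices to relax that output, using $g$, whenever an input is settled or the first unsettled output changes. This takes $O(S)$ insertions and evaluations in total.

We maintain $g$ in the folklore Li Chao tree. This is a balanced search tree on the outputs, with at most one function stored at each tree node. An insertion starts at the root. At an occupied node, keep the function that is smaller at that node's offset. By convexity, the difference of the two functions is monotone. The other function can therefore be smaller only to the left if its $p$ is larger, and only to the right otherwise. Pass it to that child, or discard it if there is none.

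The value of $g$ at an output is then attained by a function on the path from the root to that output. Both operations take $O(\log S)$ time. ∎

### 4.3 Properties of the cost function

At every vertex of an optimal excursion, either the part behind the robot or the part ahead of it is nearly a shortest route to the boundary.

**Lemma 2.** *Let $f=e^\lambda$ and $\omega=\ln(2+2W)$. If a risky vertex $v$ splits an excursion of an optimal path into lengths $r$ and $r'$, then $\min(r,r')\le\rho(v)+\omega$.*

**Proof.** Suppose both lengths exceed $\rho(v)+\omega$. Insert a detour from $v$ through its nearest border point $q$ to $u_q$ and back. The excursion, of cost $e^{r+r'}-1$, is replaced by pieces of total cost at most
$$e^{r+\rho(v)}+e^{r'+\rho(v)}+2W-2<(2+2W)e^{r+r'-\omega}-2=e^{r+r'}-2 .$$
This contradicts optimality. ∎

Let $\beta>0$ be the minimum, over $x_{\rm s}$–$x_{\rm g}$ paths in $H$, of the largest arc cost on the path. Then $\beta\le\mathrm{OPT}\le\nu\beta$.

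**Lemma 3.** *The value $\beta$ can be computed in $O(m\log^2n)$ time.*

**Proof.** For a given $\theta$, one search finds $\rho_\theta(v)$ and a nearest point $q(v)\in B_\theta$ for all $v$. We ignore components of $R$ that miss $B_\theta$. Following [M88], form a graph $G_\theta$ on the safe vertices. It contains the safe edges. For each edge $vw$ of $R$, of length $\ell$, it also contains an edge $u_{q(v)}u_{q(w)}$ of weight $F(\rho_\theta(v)+\ell+\rho_\theta(w))$.

We claim that $\beta\le\theta$ exactly when edges of weight at most $\theta$ connect $x_{\rm s}$ to $x_{\rm g}$ in $G_\theta$. Each such edge gives a path in $H$ whose arcs cost at most $\theta$. Conversely, let $s,t\in B_\theta$ with $c(s,t)\le\theta$. Every edge $vw$ of a shortest $s$–$t$ path satisfies $\rho_\theta(v)+\ell+\rho_\theta(w)\le d(s,t)$. The corresponding edges of $G_\theta$ have weight at most $\theta$ and connect $u_s$ to $u_t$.

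By binary search among $0$ and the tolls, find the largest such value $\theta$ that is less than $\beta$. Let $\theta'$ be the next larger toll, or $\infty$ if there is none. We have $B_z=B_\theta$ for $z\in[\theta,\theta')$. Hence $\beta$ is the smaller of $\theta'$ and the bottleneck distance from $x_{\rm s}$ to $x_{\rm g}$ in $G_\theta$. Each of the $O(\log n)$ steps takes $O(m\log n)$ time. ∎

## 5 Path-finding algorithms

The two exact algorithms replace the excursion arcs of $H$ by fans. The two approximation algorithms relax these arcs in batches. We prove correctness first and bound the running times in Sec. 5.5.

### 5.1 Exact planning via shared searches

For each of the $b$ risky endpoints $v$ of border edges, compute the distances from $v$ in $R$. Create a fan with an input $(s^+,\ell_s)$ for each $s$ with $v_s=v$, and an output $(t^-,d(v,t))$ for each reachable border point $t$.

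For $s\ne t$ we have $d(s,t)=\ell_s+d(v_s,t)$. The fans therefore represent exactly the excursion arcs between distinct border points. Arcs $s^+\to s^-$ are irrelevant. Applying Lemma 1 to the fans and the ordinary arcs gives an optimal path.

This argument does not use the symmetry of $d$. In a directed roadmap, create $s^+$ only for edges entering the zone and $s^-$ only for edges leaving it.

### 5.2 Exact planning via short exposure windows

Let $f=e^\lambda$, and suppose the edge lengths of $R$ are multiples of $\delta$. We record the elapsed exposure during the first part of an excursion, and the remaining exposure during the second.

Put $P(s)=\{0\}$ for a border point $s$. For a risky vertex $v$, put
$$P(v)=\delta\mathbb Z\cap[\rho(v),\rho(v)+\omega].$$
Create nodes $(v,r)^+$ and $(v,r)^-$ for $r\in P(v)$, identifying $(s,0)^\pm$ with $s^\pm$. Keep the ordinary arcs of $H$. For each orientation $(v,w)$ of each edge of $R$, of length $\ell$, add:

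- zero-cost arcs $(v,r)^+\to(w,r+\ell)^+$ and $(v,r+\ell)^-\to(w,r)^-$, whenever their endpoints exist;
- a fan with inputs $((v,r)^+,r+\ell)$ for $r\in P(v)$ and outputs $((w,r')^-,r')$ for $r'\in P(w)$.

Search this graph using Lemma 1.

A path from $s^+$ to $t^-$ through the new nodes uses exactly one fan arc. It traces an excursion of length $r+\ell+r'$ and pays exactly the cost of that excursion.

Conversely, let $w_0,\dots,w_p$ be an excursion of an optimal path, with prefix lengths $r_0,\dots,r_p$. By the triangle inequality, $r_j-\rho(w_j)$ is nondecreasing, and it starts at zero. Let $i$ be the last index below $p$ at which it is at most $\omega$. Then $r_j\in P(w_j)$ for $j\le i$. Lemma 2 gives $r_p-r_j\in P(w_j)$ for $i<j<p$, and this is trivial for $j=p$. So the excursion is represented using the fan of $(w_i,w_{i+1})$, and the search returns an optimal path.

### 5.3 Approximate planning via batches

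We may assume $\varepsilon\ge n^{-2}$, since otherwise part (a) is fast enough. Set
$$Z=3\nu\beta,\qquad \Gamma_0=\frac{\varepsilon\beta}{6\nu}.$$
The *scales* are $\Gamma_0,2\Gamma_0,4\Gamma_0,\dots$, ending with the first one that is at least $Z$. There are $O(\log n)$ of them.

**The sweep.** Run Dijkstra's algorithm from $x_{\rm s}$ on the ordinary arcs of $H$. Regard the current key as time, and process only events at times less than $Z$.

Each scale has a width $\Delta$ and groups settled entry nodes into *batches*. If an entry node is settled at time $T$ and no batch of that scale is open, it opens a batch with *start* $T$. The batch collects entry nodes until it closes at time $T+\Delta$. Starts at one scale are thus at least $\Delta$ apart.

Write $A(z)$ for the key with which node $z$ is settled, and put $A(z)=Z$ if it is never settled. Abbreviate $A(s^+)$ to $A_s$.

On closing, a batch makes *offers* to exit nodes, which are treated as relaxations. An offer to $t^-$ comes with a path in $R$, of some length $\lambda$, from a member $s$ to $t$. The offer is at least $A_s+F(\lambda)$ and at least the closing time. Consequently:

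- nodes are settled in nondecreasing order of key, and $A(t^-)$ is at most every offer to $t^-$;
- $A(z')\le A(z)+\operatorname{cost}(z,z')$ for every ordinary arc;
- if $A(x_{\rm g})<Z$, the parent pointers give a path of cost at most $A(x_{\rm g})$.

A batch finds its paths by a *pruned search*. This is Dijkstra's algorithm in $R$, started from all members with label zero. An extracted vertex is *accepted* if it passes a test, and only accepted vertices relax their edges. If all vertices before $v$ on a shortest path from a member $s$ are accepted, then $v$ is extracted with label at most $d(s,v)$.

**The algorithm for general $f$.** At scale $\Gamma$, use width $\varepsilon\Gamma$, and let only points of $B_\Gamma$ open or join batches. Accept $v$ with label $\lambda$ if
$$F(\lambda+\rho_\Gamma(v))\le\Gamma .$$
Offer $T+\varepsilon\Gamma+F(\lambda)$ to $t^-$ for each $t\in B_\Gamma$ accepted with label $\lambda$.

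**Lemma 4.** *If $s,t\in B_\Gamma$ and $c(s,t)\le\Gamma$, then $A(t^-)\le A_s+c(s,t)+\varepsilon\Gamma$.*

**Proof.** We may assume that the right side is less than $Z$. Then $s$ joins a batch that closes before $Z$. Every $v$ on a shortest $s$–$t$ path satisfies $d(s,v)+\rho_\Gamma(v)\le d(s,t)$, so the whole path is accepted. Since $T\le A_s$, the offer to $t^-$ gives the bound. ∎

Take a simple shortest path in $H$. For each of its excursion arcs, apply Lemma 4 at the smallest scale $\Gamma\ge a_s+c(s,t)+a_t$. This scale is at most $\Gamma_0+2(a_s+c(s,t)+a_t)$. Summing along the path gives
$$A(x_{\rm g})\le\mathrm{OPT}+\varepsilon(\nu\Gamma_0+2\,\mathrm{OPT})\le(1+3\varepsilon)\,\mathrm{OPT}.$$
Running the algorithm with $\varepsilon/3$ therefore gives $A(x_{\rm g})\le(1+\varepsilon)\mathrm{OPT}<Z$, as part (c) requires.

### 5.4 Faster approximation for the exponential penalty

Let $F(\lambda)=e^\lambda-1$ and $K=\lceil\varepsilon^{-1/2}\rceil$. We now use batches of width $\Gamma$. The following lemma processes such a batch at the cost of $O(K)$ searches.

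**Lemma 5.** *Let $U$ be a subgraph of $R$, with distance function $d_U$ and with $|U|$ vertices and edges. Suppose its sources $s$ have values $A_s\in[T,T+\Gamma]$, and every vertex is reachable from a source. Give a path of length $\lambda$ from $s$ the value $A_s+F(\lambda)$, and let $y(t)$ be the least value of a path in $U$ to $t$.*

*In $O(K|U|\log n)$ time we can find a path to every $t$ such that, whenever $y(t)\le T+5\Gamma$, its value is at most $\max(y(t),T+2\Gamma)+\varepsilon\Gamma$.*

**Proof.** Shift all values so that $T=0$. For a *level* $y\ge2\Gamma$, define
$$\pi_y(s,v)=d_U(s,v)-\ln(1+y-A_s).$$
This has the same sign as $A_s+F(d_U(s,v))-y$. One search with initial labels $-\ln(1+y-A_s)$ minimizes $\pi_y(\cdot,v)$ for all $v$. We call it a search at level $y$.

*Monotonicity.* Let $y<y'$, and let $s$ and $s'$ minimize $\pi_y(\cdot,v)$ and $\pi_{y'}(\cdot,v)$, respectively. Adding the two optimality inequalities cancels the distances and gives
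$$(1+y-A_s)(1+y'-A_{s'})\ge(1+y-A_{s'})(1+y'-A_s).$$
The left side minus the right side is $(y'-y)(A_{s'}-A_s)$. Hence $A_s\le A_{s'}$, however ties are broken.

*First round.* Search at the levels $y_j=2\Gamma+j\Gamma/K$ for $0\le j\le3K$. Define the *class* of a source $s$ to be $\lfloor KA_s/\Gamma\rfloor$. Let $i_j(v)$ be the class of the minimizer found for $v$ at level $y_j$. By monotonicity,
$$0\le i_0(v)\le\dots\le i_{3K}(v)\le K .$$

*Second round.* For $0\le j<3K$, put
$$U_{ij}=\{v: i_j(v)\le i\le i_{j+1}(v)\}.$$
For each nonempty $U_{ij}$, search at level $y_j$ inside $U_{ij}$, using only its sources of class $i$. For each $t$, return the path of least value found in either round.

A vertex $v$ belongs to $\sum_j(i_{j+1}(v)-i_j(v)+1)\le4K$ of the sets. We build the nonempty sets by sorting these memberships. Both rounds then take $O(K|U|\log n)$ time.

*Error.* Fix $t$ with $y=y(t)\le5\Gamma$. If $y\le y_j$, the first-round search at level $y_j$ returns a path of value at most $y_j$. This handles $y\le y_0$, and also the case where $y$ is one of the levels.

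So let $y_j<y<y_{j+1}$, and let $s^*$, of class $i$, attain $y$. Then $\pi_y(s^*,t)=0\le\pi_y(s,t)$ for every source $s$. For $v$ on a shortest $s^*$–$t$ path in $U$,
$$\pi_y(s,v)+d_U(v,t)\ge\pi_y(s,t)\ge0=\pi_y(s^*,v)+d_U(v,t).$$
Thus $s^*$ minimizes $\pi_y(\cdot,v)$. By monotonicity, the whole path lies in $U_{ij}$.

The second round therefore finds a path to $t$, from a source $s$ of class $i$, whose length $\lambda$ satisfies
$$\lambda-\ln(1+y_j-A_s)\le d_U(s^*,t)-\ln(1+y_j-A_{s^*}).$$
Substituting $e^{d_U(s^*,t)}=1+y-A_{s^*}$ yields
$$A_s+e^\lambda-1\le A_s-1+\frac{(1+y-A_{s^*})(1+y_j-A_s)}{1+y_j-A_{s^*}}
=y+\frac{(A_{s^*}-A_s)(y-y_j)}{1+y_j-A_{s^*}}.$$
Both factors in the last numerator have absolute value at most $\Gamma/K$, and the denominator exceeds $\Gamma$. The error is at most $\Gamma/K^2\le\varepsilon\Gamma$. ∎

**The algorithm.** Run the sweep with width $\Gamma$ at scale $\Gamma$, allowing every border point to open or join batches. Put
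$$L=\ln(1+4\Gamma),\qquad h=\ln(1+8\Gamma)-L .$$
A batch with start $T$ accepts $v$ with label $\lambda$ if both of the following hold.

- **(R1)** $\lambda+\rho(v)\le L$.
- **(R2)** $\lambda<\lambda'-h$ for every label $\lambda'$ with which $v$ was accepted by a batch of the same scale with start at most $T-13\Gamma$.

Apply Lemma 5 to the subgraph $U$ induced by the accepted vertices, with the accepted members as sources. For each border point $t$ in $U$, offer $t^-$ the larger of $T+2\Gamma$ and the value found.

**Lemma 6.** *Every excursion arc satisfies $A(t^-)\le A_s+\tilde c(s,t)$, where*
$$\tilde c(s,t)=(1+\varepsilon/2)\max(c(s,t),2\Gamma_0).$$

**Proof.** We use induction on $A_s$, and may assume $A_s+\tilde c(s,t)<Z$. Let $\Gamma$ be the smallest scale with $c(s,t)\le4\Gamma$. Then $2\Gamma\le\max(c(s,t),2\Gamma_0)$. At this scale, $s$ joins a batch with some start $T\le A_s$, and the batch closes before $Z$. Fix a shortest $s$–$t$ path in $R$.

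If the whole path is accepted, then $y(t)\le A_s+c(s,t)\le T+5\Gamma$. By Lemma 5, the offer to $t^-$ is at most
$$A_s+\max(c(s,t),2\Gamma)+\varepsilon\Gamma\le A_s+\tilde c(s,t).$$

Otherwise, let $v$ be the first vertex of the path that is not accepted. It is extracted with label $\lambda\le d(s,v)$. It passes (R1), since $\lambda+\rho(v)\le d(s,t)\le L$, so it fails (R2). Some member $s'$ of an earlier batch therefore has $A_{s'}\le T-12\Gamma$ and $d(s',v)\le d(s,v)+h$.

It follows that $d(s',t)\le L+h$, so $c(s',t)\le8\Gamma$ and $\tilde c(s',t)\le12\Gamma$. By induction, $A(t^-)\le A_{s'}+12\Gamma\le T\le A_s$. ∎

Summing along a simple shortest path in $H$ gives
$$A(x_{\rm g})\le(1+\varepsilon/2)\,\mathrm{OPT}+3\nu\Gamma_0\le(1+\varepsilon)\,\mathrm{OPT}<Z,$$
as part (d) requires.

### 5.5 Computational complexity

The approximation algorithms are fast because few batches accept any one vertex.

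**Lemma 7.** *At each scale, a vertex is accepted by $O(1/\varepsilon)$ batches in Sec. 5.3, and by $O(\log(2+W))$ batches in Sec. 5.4.*

**Proof.** Suppose two batches of scale $\Gamma$ accept $v$, along paths from members $s$ and $s'$. Let $q$ be the border point nearest to $v$, chosen within $B_\Gamma$ in the case of Sec. 5.3. Since $R$ is undirected, $H$ contains the walk
$$s^+\to q^-\to u_q\to q^+\to s'^-\to u_{s'}\to s'^+ .$$
It consists of two excursion arcs and four tolls. There is a similar walk with $s$ and $s'$ exchanged.

In Sec. 5.3, the tolls are at most $\Gamma$, and the acceptance test bounds both excursion costs by $\Gamma$. Lemma 4 gives $|A_s-A_{s'}|\le8\Gamma$. So the starts of the accepting batches differ by at most $9\Gamma$. They are at least $\varepsilon\Gamma$ apart, which proves the first claim.

In Sec. 5.4, (R1) bounds both excursion costs by $4\Gamma$. Lemma 6 gives $|A_s-A_{s'}|\le12\Gamma+4W$. Starts are at least $\Gamma$ apart, so $O(1)$ batches accept $v$ when $\Gamma\ge W$.

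For $\Gamma<W$, list the accepting batches in order. The labels of $v$ lie in $[0,L]$. By (R2), they drop by more than $h$ every 13 positions, so there are at most $13(1+L/h)$ batches. We have $h\ge4\Gamma/(1+8\Gamma)$ and $L\le4\Gamma$. Hence $L/h\le2L+1=O(\log(2+W))$. ∎

**Proof of Theorem 1.** Only the running times remain.

(a) The $b$ searches take $O(b(m+(n+n_B)\log n))$ time. The fans have total size at most $(b+1)n_B$, so Lemma 1 stays within this bound. In particular, the total is $O(nm\log n)$.

(b) The nodes, arcs and fans have total size $O(m(1+\omega/\delta))$. If $\omega/\delta\le n$, Lemma 1 gives the bound. Otherwise use (a).

(c) A pruned search takes $O(\log n)$ time per member and per edge incident to an accepted vertex. Each border point joins at most one batch per scale, and one further search computes $\rho_\Gamma$. By Lemma 7, each scale takes $O(\varepsilon^{-1}m\log n)$ time.

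(d) We test (R2) in amortized constant time. For each vertex and scale, keep a queue of recent acceptances and the least label among the older ones. By Lemmas 5 and 7, each scale takes $O(Km\log n\log(2+W))$ time.

In (c) and (d) there are $O(\log n)$ scales, and Lemma 3 adds $O(m\log^2n)$ time. ∎

## 6 Conditional lower bounds

The *$k$-Cycle hypothesis* states that for every $\gamma>0$ there is a $k$ for which no $O(m^{2-\gamma})$-time algorithm detects a $k$-cycle in a directed graph with $m$ edges [LVW18, PVW20]. The reduction below is unconditional. It gives lower bounds in any machine model in which the hypothesis holds.

We adapt the layered graph with opposing offsets from [PVW20], and use convexity to force two indices to agree. Dehouche [D26] uses Jensen gaps for a similar purpose in a different problem.

Let $f_0(\lambda)=1$ for $\lambda\le9/4$, and $f_0(\lambda)=e^\lambda$ otherwise.

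**Theorem 2.** *Let $0<\gamma<1$. Suppose that on undirected roadmaps with $W\le2$, one of the following tasks can be performed in $m^{1+o(1)}X^{1-\gamma}$ time:*

1. *exact planning for $f=e^\lambda$, with $X=n_B$;*
2. *exact planning for $f=e^\lambda$ and risky lengths that are multiples of $\delta\le1$, with $X=1/\delta$;*
3. *$(1+\varepsilon)$-approximate planning for $f=f_0$, with $X=1/\varepsilon$;*
4. *$(1+\varepsilon)$-approximate planning for $f=e^\lambda$, with $X=1/\sqrt\varepsilon$.*

*Then for every fixed $k\ge3$, directed $k$-cycles can be detected in $m^{2-\gamma+o(1)}$ time.*

**Proof.** By color coding [AYZ95], it suffices to solve $O_k(\log m)$ instances whose vertices form $k$ classes, with every arc leading to the cyclically next class. Split one class into two copies, obtaining layers $V_0,\dots,V_k$, and forget the directions. There is a $k$-cycle exactly when some vertex of $V_0$ is joined to its own copy in $V_k$ by a path of $k$ edges.

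Number $V_0$ as $1,\dots,N$. After padding, $k\le N=O_k(m)$. Put $z_i=i/(8N)$. Let $M=e^{9/4}$ for the exponential penalty and $M=2$ for $f_0$. Make the layered graph risky, with edge lengths $1/(8k)$, and add two families of border edges:

- from $x_{\rm s}$ to $i\in V_0$, with toll $M(1/8-z_i)$ and risky length $1+z_i$;
- from the copy of $j$ in $V_k$ to $x_{\rm g}$, with toll $Mz_j$ and risky length $9/8-z_j$.

If $x_{\rm g}$ is unreachable, there is no $k$-cycle. Otherwise keep the component of $x_{\rm s}$. It can be embedded in $\mathbb R^3$ with polygonal edges of the prescribed lengths.

Let $C=M/8+F(9/4)$. This is less than $10$ for the exponential penalty and equals $5/2$ for $f_0$. Every excursion has length at least $2$. A path with two or more excursions thus costs at least $2F(2)$, which exceeds $C+1$ in both cases.

Now consider a path with one excursion, from $i$ to the copy of $j$, that uses $k+g$ layered edges. With $z=z_i-z_j$, its cost is
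$$\frac M8-Mz+F\Big(\frac94+z+\frac g{8k}\Big)\ \ge\ C+\frac g{8k}+\Big[F\Big(\frac94+z\Big)-F\Big(\frac94\Big)-Mz\Big].$$
For the exponential penalty, the bracket is $M(e^z-1-z)\ge Mz^2/3$, since $|z|\le1$. For $f_0$, the bracket is at least $|z|$.

So a path with $i=j$ and $g=0$ costs exactly $C$. Every other path costs at least $C+\Omega(N^{-2})$ for the exponential penalty, and at least $C+\Omega(N^{-1})$ for $f_0$. These gaps survive rounding the tolls to $O(\log N)$ bits.

If a $k$-cycle exists, an optimal path therefore reveals one. So does a $(1+\varepsilon)$-approximate path, for a suitable $\varepsilon=\Theta(N^{-2})$ or $\varepsilon=\Theta(N^{-1})$, respectively. Finally, $n_B\le2N$, and we may take $\delta=1/(8kN)$. In all four cases $X=O_k(m)$. ∎

## 7 Conclusions and future work

On undirected roadmaps, the factor $n_B$ in the bound of [SHS17] comes from the demand for high precision. It can be replaced by logarithmic factors at any fixed accuracy, or for the exponential penalty at any fixed resolution of lengths. Theorem 2 indicates that it cannot be removed from exact planning with arbitrary lengths.

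Several questions remain. Lemmas 2, 3 and 7 use the symmetry of distances, so we do not know whether parts (b)–(d) extend to directed roadmaps. Our reduction does not exclude a truly subcubic exact algorithm for dense roadmaps, or a faster one for planar roadmaps. Finally, we have not implemented the algorithms, and their performance on sampled roadmaps remains to be measured.
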